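# Half the Randomness Suffices: Identifying the Steerability of Consumption from One Shock

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that acts deterministically can be audited only through the randomness that its users supply. We ask how much randomness is needed. In the model of Cheng, Hardt and Mendler-Dünner, with a $d$-dimensional state and a $p$-dimensional action, overlap requires $d+p$ dimensions of randomness. We show that the generic threshold for nonparametric identification from a single shock of rank $m$ is $m=(d+p)/2$. Above it, two observed steps suffice. Below it, no finite number does. At the threshold, almost every linear system is identified among all nonlinear ones after finitely many steps, but the dimensions do not bound the number of steps. Above the threshold we also determine the minimax rate for smooth systems. For a shock of full rank it equals the rate of a randomized experiment.

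## 1 Introduction

A news event changes what users watch, and the recommender reacts over the following weeks. Can an auditor learn from this one episode how recommendations affect consumption? In how many independent directions must the event have moved the users? If it moved them in too few, does it help to keep watching?

Cheng, Hardt and Mendler-Dünner (2023) call the causal effect of a platform's action the *steerability of consumption*. They identify it from two consecutive shocks of full support, which together create overlap. For linear systems they show that one shock and a longer rollout are enough. They leave longer rollouts of nonlinear systems open.

Their linear result relies on the auditor knowing that the response is linear. Without that knowledge, one shock seems of little use. The state and action stay on a set of dimension at most $d$ in $\mathbb R^{d+p}$, and at each step the action is typically a function of the state.

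However, this function changes from step to step, because the platform has memory. One user may reach at time 2 the state that another user had at time 1, and receive a different action. Comparing their outcomes reveals the effect of switching between the two actions. We determine when such comparisons can be chained to recover the whole response.

**Contributions.** Let the shock move the state in $m\le d$ directions.

- If $2m>d+p$, two steps identify every continuous system that behaves at infinity like a generic linear one. If $2m<d+p$, almost every smooth system is unidentifiable from a bounded shock, for any rollout length (Theorem 1).
- If $2m=d+p$, a finite rollout identifies almost every linear system, and its small nonlinear perturbations, among all continuous systems. Already for $m=d=p=2$, the required length exceeds any given number on an open set of stable systems (Theorem 2).
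- If $2m>d+p$, the minimax squared error over $\beta$-smooth systems near a generic linear one is of order $n^{-2\beta/(2\beta+d+p-m)}$, provided $\beta\ge1$ and $2\beta>2m-d-p$ (Theorem 3).

### 1.1 Background

Mendler-Dünner, Ding and Wang (2022) identify the effect of deterministic predictions in a static model, using a mismatch between the predictor and the outcome mechanism. Zhang, Chen and Giessing (2024) identify dose-response curves under additive confounding without positivity. They require the treatment to vary given the covariates, and obtain only bounds when it does not. In linear control, switching between feedback laws is a classical remedy for unidentifiability (Söderström, Ljung and Gustavsson, 1976).

Our starting point is standard: additive components are identified when their arguments satisfy no additive functional relation (Newey, Powell and Vella, 1999). Paths whose consecutive points share a coordinate go back to Diliberto and Straus (1951). Ismailov (2017) studies the corresponding uniqueness problem for superpositions.

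The closest identification arguments are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015), who iterate the maps induced by a discrete instrument. Gunsilius (2026) treats a multivariate version under cyclic monotonicity. Here time plays the role of the instrument. Those works impose conditions under which the orbits are rich enough. We determine when the feedback loop generates such orbits by itself.

We also borrow polynomial perturbations from Sauer, Yorke and Casdagli (1991), the ping-pong argument as used by Tits (1972), and minimax linear estimation from Donoho (1994).

## 2 Model

The state $x_t\in\mathbb R^d$ and the action $u_t\in\mathbb R^p$ evolve as
$$x_t=f(x_{t-1})+g(u_{t-1})+\xi_t,\qquad u_t=h(x_t)+r(u_{t-1}).\tag{1}$$
The functions $f,g,h,r$ are continuous. The noise variables and the initial condition are mutually independent. The steerability of consumption is $\mathcal S(u,u')=g(u')-g(u)$. The auditor sees independent rollouts
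$$R_K=(x_1,u_1,\dots,x_K,u_K,x_{K+1}).$$

We call $\mathcal S(u,u')$ *identifiable* if it has the same value in every system (1) that gives $R_K$ the same law. The competing systems may have arbitrary continuous functions and arbitrary independent noise, even when the true system is linear.

**Definition 1 (Shock of rank $m$).** The system receives a single shock of rank $m$ if $x_0=u_0=0$, $x_1=E\omega$, and $\xi_2=\dots=\xi_K=0$. Here $E\in\mathbb R^{d\times m}$ is injective and $\omega$ is a random vector in $\mathbb R^m$. Thus $\xi_1=E\omega-f(0)-g(0)$. The last noise $\xi_{K+1}$ is unrestricted.

We work in this setting throughout. For $t\le K$, the state and action are functions $x_t(\omega)$ and $u_t(\omega)$ of the shock. Our positive identifiability results persist under additional noise $\xi_2,\dots,\xi_K$ whose supports contain zero (Lemma 1).

The *linear system* $\theta=(A,B,C,D,E)$ has $f(x)=Ax$, $g(u)=Bu$, $h(x)=Cx$ and $r(u)=Du$. For it we write $x_t=X_t\omega$ and $u_t=U_t\omega$. "Almost every" refers to Lebesgue measure.

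### 2.1 Running example

Consider two video categories, so that $d=p=m=2$. Interest halves each week and recommendations have no effect: $A=I/2$ and $B=0$. The platform uses $C=I$ and $D=\operatorname{diag}(1/2,-1/4)$. Then
$$u_1=x_1,\qquad u_2=\operatorname{diag}(2,\tfrac12)\,x_2,\qquad u_3=\operatorname{diag}(3,\tfrac34)\,x_3.$$

Since $DC$ is invertible, an auditor who assumes linearity concludes from $R_2$ that the platform cannot steer. The data alone do not support this conclusion. In both weeks, the product of the coordinates of $u_t$ equals the product of the coordinates of $x_t$. So for any vector $v$, the system
$$f(x)=x/2-v\,x^{(1)}x^{(2)},\qquad g(u)=v\,u^{(1)}u^{(2)}$$
generates the same data.

A third week settles the matter when the shock has full support. The same state receives an action $3/2$ times as large in week 3 as in week 2. Any competing response must therefore satisfy $g(3u/2)=g(u)$, and by continuity it is constant.

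## 3 Identifiability from a single shock

A *match* between times $s$ and $t$ is a pair $(\omega,\omega')$ with $x_s(\omega)=x_t(\omega')$. It compares the actions $u_s(\omega)$ and $u_t(\omega')$.

**Definition 2 (Chain).** For $\mathbf w=(\omega_1,\omega_1',\dots,\omega_\ell,\omega_\ell')$, let
$$\Phi_\ell(\mathbf w)=\Big(u_1(\omega_1),\ \big(x_1(\omega_j)-x_2(\omega_j')\big)_{j\le\ell},\ \big(u_1(\omega_{j+1})-u_2(\omega'_j)\big)_{j<\ell},\ u_2(\omega_\ell')\Big).$$
A chain of length $\ell$ from $u$ to $u'$ is a solution of $\Phi_\ell(\mathbf w)=(u,0,\dots,0,u')$. Its $2\ell$ entries are its *nodes*.

A chain has $2m\ell$ unknowns and must satisfy $(d+p)\ell+p$ equations. This count suggests the threshold.

### 3.1 Key assumptions

**Definition 3 (Linked system).** A linear system $\theta$ is linked if its linear map $\Phi_p$ is surjective.

**Definition 4 (Asymptotically linear system).** A system with shock matrix $E$ is asymptotic to $\theta=(A,B,C,D,E)$ if $f(x)-Ax$ and $h(x)-Cx$ are $o(|x|)$, and $g(u)-Bu$ and $r(u)-Du$ are $o(|u|)$, at infinity.

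The first condition concerns the rank of one matrix. The second places no restriction on the system in any bounded region, and it requires no differentiability.

### 3.2 General identifiability result

The following theorem is proved in Appendix A.2.

**Theorem 1.**

1. *Let $2m>d+p$. Then almost every $\theta$ is linked. For every system asymptotic to a linked $\theta$, there is a constant $c$ such that $\mathcal S(u,u')$ is identifiable from $R_2$ whenever the support of $\omega$ contains the ball of radius $c(1+|u|+|u'|)$ about zero.*

2. *Let $2m<d+p$. Fix $K$ and any $C^2$ system. For almost every polynomial map $q:\mathbb R^d\to\mathbb R^d$ of degree at most $2K$, the system with $f(x)+e^{-|x|^2}q(x)$ in place of $f(x)$ has the following property. There is a null set $N\subset\mathbb R^p$ such that, for every bounded shock, $\mathcal S(u,u')$ is unidentifiable from $R_K$ whenever $u'\notin N$ and $u\ne u'$. For almost every linear system, this holds without perturbation and for unbounded shocks as well.*

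In part 2, every vector in $\mathbb R^d$ is a value of $\mathcal S(u,u')$ consistent with the data.

Part 1 covers a full-rank shock whenever $d>p$. In that case, one more observed step replaces the second shock required by Cheng et al. This holds even though, for almost every $\theta$, the action is a deterministic function of the state at each step.

## 4 Longer rollouts at the threshold

In this section $\omega$ has full support. We first give an exact test for two steps after a full-rank shock. It is proved in Appendix A.3.

**Proposition 1.** *Consider a linear system with $m=d$. Let $H=A+BC$, suppose that $CH$ has rank $p$, and set*
$$Z=\{\lambda\in\mathbb C\setminus\{0\}:\operatorname{rank}(DC+(1-\lambda)CH)<p\}.$$
*Then $\mathcal S(u,u')$ is identifiable from $R_2$ for all $u,u'$ if and only if $Z\subset\{|\lambda|<1\}$ or $Z\subset\{|\lambda|>1\}$.*

The two-step rank condition of Cheng et al. says that $1\notin Z$. Proposition 1 thus gives the exact price of dropping the assumption of linearity. In the running example, $Z=\{2,1/2\}$.

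When $d=p\ge2$, the test fails on an open set of systems. The next theorem, proved in Appendix A.4, describes what longer rollouts achieve.

**Theorem 2.** *Let $2m=d+p$.*

a) *For almost every $\theta$, there is a finite $K$ such that $\mathcal S(u,u')$ is identifiable from $R_K$ for all $u,u'$. The same $K$ works after adding to $f,g,h,r$ any functions with sufficiently small Lipschitz constants.*

b) *Let $m=d=p\ge2$. For every $K$, there is a nonempty open set of stable linear systems with $DC$ invertible for which $\mathcal S(0,u')$ is unidentifiable from $R_K$ on a nonempty open set of actions $u'$.*

Under the assumption of linearity, the relevant rank is that of $[DC,\dots,D^{K-1}C]$. By the Cayley–Hamilton theorem, it stops growing at $K=p+1$. Part b) shows that nonparametric identification has no such bound, even for systems that the linear criterion accepts after two steps. We do not know whether b) extends to threshold cases with $m<d$.

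## 5 Estimation from finite samples

Let $2m>d+p$, and fix a linked $\theta$ with $X_2$ injective. Almost every $\theta$ qualifies. The auditor sees $n$ copies of $R_2$, with $\omega\sim\mathcal N(0,I_m)$ and $\xi_3\sim\mathcal N(0,I_d)$.

Write $\|\cdot\|_\beta$ for the Hölder norm of order $\beta\ge1$. It includes the supremum norm and controls the Lipschitz constant. Let $\mathcal F_\eta$ consist of the systems in which each coordinate of $f,g,h,r$ differs from that of $\theta$ by a function of norm at most $\eta$.

For weights $\gamma=(\gamma_{it})_{i\le n,\,t\le2}$, define
$$\operatorname{bias}(\gamma)=\sup_{\|\phi\|_\beta,\|\psi\|_\beta\le1}\Big|\psi(u')-\psi(u)-\sum_{i,t}\gamma_{it}\big(\phi(x_t^i)+\psi(u_t^i)\big)\Big|.$$
Let $\hat\gamma$ minimize the strictly convex function $\operatorname{bias}(\gamma)^2+|\gamma|^2$, and set
$$\hat{\mathcal S}=B(u'-u)+\sum_{i,t}\hat\gamma_{it}\,\big(x^i_{t+1}-Ax^i_t-Bu^i_t\big).\tag{2}$$

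**Theorem 3.** *Let $\beta\ge1$, $2\beta>2m-d-p$, and $u\neq u'$. For every sufficiently small $\eta>0$, as $n\to\infty$,*
$$\inf_{\tilde{\mathcal S}}\ \sup_{\mathcal F_\eta}\ \mathbb E\,|\tilde{\mathcal S}-\mathcal S(u,u')|^2\ \asymp\ n^{-2\beta/(2\beta+d+p-m)},$$
*where the infimum is over all estimators. The estimator (2) attains this rate.*

The proof is in Appendix A.5. The effective dimension $d+p-m$ is the codimension of the set on which the data lie. For $m=d$ it equals $p$, and the rate is that of regression on a randomized action with no confounder (Stone, 1980). Each direction missing from the shock adds one to the effective dimension.

## Appendix A: Proofs

### A.1 Auxiliary results

Consider the equations
$$\phi(x_t(\omega))-\psi(u_t(\omega))=c_t\quad\text{for all } t\le K\text{ and all }\omega\text{ in the support of the shock}.\tag{3}$$

**Lemma 1.**

(i) *If a system with functions $\tilde f,\tilde g$ gives $R_K$ the same law, then $\phi=\tilde f-f$ and $\psi=g-\tilde g$ satisfy (3) for some constants $c_t$. This remains true if $\xi_2,\dots,\xi_K$ merely have zero in their supports, with $x_t(\omega),u_t(\omega)$ denoting the noiseless rollout.*

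(ii) *If continuous real functions $\phi,\psi$ satisfy (3) with $c_t=0$, and $\psi(u)\ne\psi(u')$, then every vector in $\mathbb R^d$ is a value of $\mathcal S(u,u')$ consistent with the law of $R_K$.*

*Proof.* (i) Under the common law, both $\xi_{t+1}$ and
$$x_{t+1}-\tilde f(x_t)-\tilde g(u_t)=\xi_{t+1}-\phi(x_t)+\psi(u_t)$$
are independent of $(x_t,u_t)$. Distinct translates of a probability law are distinct. Hence $\phi(x_t)-\psi(u_t)$ is almost surely constant. By continuity it is constant on the support of $(x_t,u_t)$, which contains the points in (3).

(ii) For $v\in\mathbb R^d$, take $\tilde f=f+v\phi$ and $\tilde g=g-v\psi$. Shift $\xi_1$ by a constant to keep $x_1=E\omega$. By induction the rollout is unchanged. ∎

In case (i), a match between times $s$ and $t$ gives
$$\psi(u_t(\omega'))-\psi(u_s(\omega))=c_s-c_t.\tag{4}$$

**Padding.** A rational function of $\theta$ that is defined and nonzero at one point is nonzero almost everywhere. So one example suffices to show that a rank condition is generic.

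For $2m\ge d$, we build examples from a *core* whose state dimension and shock rank both equal $2m-d$. We append $d-m$ planes to its state. Each plane is shocked along one line, rotates by one radian per step, and does not interact with the platform. The result has state dimension $d$ and shock rank $m$.

For $s\ne t$, each plane contributes an invertible $2\times2$ block to $[X_s,-X_t]$. The matches of the padded system are therefore exactly those of its core.

### A.2 Proof of Theorem 1

#### Part 1: Identifiability

**Almost every system is linked.** Take a core of dimension $2m-d\ge p+1$. Let $S$ be the nilpotent shift $(Sa)_i=a_{i+1}$, and let $C$ select the first $p$ coordinates. Set $A=(S-I)^{-1}$, $B=0$, $D=I$ and $E=I$. Then $X_2$ is injective and $[X_1,-X_2]$ is surjective, also after padding.

A match at the state $a$ compares the actions
$$Ca=(a_1,\dots,a_p)\quad\text{and}\quad C(I+A^{-1})a=(a_2,\dots,a_{p+1}).$$
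Since $[X_1,-X_2]$ is surjective, it suffices to attain the targets of $\Phi_p$ whose state differences are zero. Prescribing the first action and the intermediate action differences leaves the entry $a_{p+1}$ free in each of the $p$ matches. Up to prescribed offsets, these $p$ entries are the coordinates of the final action. So the example is linked, and almost every $\theta$ is linked and has $X_2$ injective.

**Chains exist in the nonlinear system.** Write $\Phi_p=\bar\Phi+\Delta$, where $\bar\Phi$ is the map of $\theta$. By Definition 4, $\Delta$ is continuous and $\Delta(\mathbf w)=o(|\mathbf w|)$. Let $\Lambda$ be a linear right inverse of $\bar\Phi$. Choose $c_0$ such that $|\Delta(\Lambda y)|\le|y|/2+c_0$ for all $y$.

Put $b=(u,0,\dots,0,u')$. The map $y\mapsto b-\Delta(\Lambda y)$ sends the ball of radius $2(|b|+c_0)$ into itself. By Brouwer's theorem it has a fixed point $y$. Then $\Lambda y$ is a chain from $u$ to $u'$ of norm $O(1+|u|+|u'|)$.

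**Concluding argument.** Summing (4) along this chain gives $\psi(u')-\psi(u)=p(c_1-c_2)$. A chain from $u$ to itself gives $c_1=c_2$. Hence $\psi(u')=\psi(u)$. ∎

#### Part 2: Unidentifiability

**Linear systems.** For almost every $\theta$, each $X_t$ is injective and $[X_s,X_t]$ has rank $\min(d,2m)$ for $s\ne t$. For an example, pad a core with $A=E=I$ and $B=0$. If $2m<d$, use instead $m$ rotating planes and leave the other coordinates unshocked.

The set
$$N=\bigcup_{s\ne t}\{U_s\omega: X_s\omega\in\operatorname{im}X_t\},\qquad s,t\le K,$$
is then a finite union of subspaces of dimension at most $\max(0,2m-d)<p$. Choose a continuous $\psi$ that vanishes on $N\cup\{u\}$ and equals one at $u'$. The rule $\phi(X_t\omega)=\psi(U_t\omega)$ is consistent and continuous on the closed set $\bigcup_t\operatorname{im}X_t$. Extend $\phi$ by Tietze's theorem and apply Lemma 1(ii).

**Nonlinear systems.** Let $\Omega$ be a closed ball containing the support of the shock. If $m=d$, then $m<p$, so $N=\bigcup_tu_t(\mathbb R^m)$ is null. We can take $\phi=0$, and $\psi$ vanishing on the compact set $\{u\}\cup\bigcup_tu_t(\Omega)$ but not at $u'$. From now on, let $m<d$.

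Let $\mathcal Q$ be the space of polynomial maps $q$. We use the following dimension count. Let $M$ be a manifold, and let $\Psi:\mathcal Q\times M\to\mathbb R^d$ and $\sigma:\mathcal Q\times M\to\mathbb R^k$ be $C^1$, with $\dim M-d<k$. Call a zero of $\Psi$ *regular* if $\partial_q\Psi$ is surjective there. The regular zeros form a $C^1$ manifold of dimension less than $\dim\mathcal Q+k$, so their image under $(q,\sigma)$ is null. By Fubini's theorem, for almost every $q$, the values of $\sigma$ at regular zeros form a null set. When $k=0$, there are no regular zeros for almost every $q$.

Regularity will come from interpolation. Given distinct points $y_1,\dots,y_j$ and a vector $v\neq0$, choose a linear form $l$ that separates the points and has $l(v)\ne0$.

- Vector multiples of $\prod_{i<j}l(x-y_i)$ change the value of $f$ at $y_j$ arbitrarily and keep its values at the other points.
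- Vector multiples of $l(x-y_j)\prod_{i<j}l(x-y_i)^2$ change $\nabla f(y_j)v$ arbitrarily. They keep the values at all the points and the derivatives at the other points.

We use the first with $j\le2K$ and the second with $j\le K$, so the degrees are at most $2K$. The Gaussian factor affects neither property. We now apply the count three times.

*Repeated states.* Suppose that $x_s(\omega)=x_t(\omega)$ with $s<t\le K$ and $t$ minimal. Perturbing $f$ at $x_{t-1}(\omega)$ alone shows that this is a regular zero of $x_t-x_s$. Since $m-d<0$, for almost every $q$ no rollout repeats a state. We restrict attention to such $q$.

*Matches.* Suppose that $x_s(\omega)=x_t(\omega')$ with $\omega\ne\omega'$. For this pair, choose $s+t$ minimal. Since $E$ is injective, we may assume by symmetry that $t\ge2$. The point $x_{t-1}(\omega')$ differs from the earlier states of its own rollout. By minimality it also differs from $x_i(\omega)$ for $i<s$. Perturbing $f$ there shows that the zero is regular. Since $2m-d<p$, for almost every $q$ the actions along all such pairs of rollouts form a null set.

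*Singular points.* Suppose that $\nabla x_s(\omega)v=0$ for a unit vector $v$, with $s$ minimal. Then $s\ge2$ and $\nabla x_{s-1}(\omega)v\ne0$. Perturbing the derivative of $f$ at $x_{s-1}(\omega)$ in this direction shows that the zero is regular. Here $M=\mathbb R^m\times\mathbb S^{m-1}$ has dimension $2m-1$. So for almost every $q$, the actions along these rollouts also form a null set.

Let $N$ be the union of the two null sets. Let $\Omega_0$ consist of the $\omega\in\Omega$ that are singular or that match some $\omega'\in\Omega\setminus\{\omega\}$.

The set $\Omega_0$ is compact. Indeed, singular points form a closed set, and a limit of matches is a match. If the two shocks merge in the limit, then $s=t$, because no rollout repeats a state. In that case the limit is a singular point.

Choose a continuous $\psi$ that equals one at $u'$ and vanishes at $u$ and on the compact set $\bigcup_tu_t(\Omega_0)\subset N$. On the compact space $\{1,\dots,K\}\times\Omega$, the function $\psi(u_t(\omega))$ is constant on the fibers of $(t,\omega)\mapsto x_t(\omega)$. It therefore descends to a continuous function $\phi$ on the image. Tietze's theorem and Lemma 1(ii) finish the proof. ∎

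### A.3 Proof of Proposition 1

Put $P=CH$ and $Q=CH+DC$. By (4), $\psi(Qx)-\psi(Px)$ is constant, and it vanishes at $x=0$. Conversely, if $\psi\circ Q=\psi\circ P$, then $\phi=\psi\circ C$ satisfies (3) with $c_t=0$. So we must decide when all continuous solutions of $\psi\circ Q=\psi\circ P$ are constant.

**Necessity.** For $\lambda\in Z$, there is $a\in\mathbb C^p\setminus\{0\}$ with $a^\top Q=\lambda a^\top P$. If $|\lambda|=1$, then $|a^\top u|$ is a nonconstant solution. If $|\lambda_1|<1<|\lambda_2|$, choose $\alpha>0$ with $|\lambda_1||\lambda_2|^\alpha=1$. Then $|a_1^\top u|\,|a_2^\top u|^\alpha$ is a nonconstant solution.

**Sufficiency.** Let $P^+$ be a right inverse of $P$. Set $F=QP^+$, $\mathcal V=Q(\ker P)$, and $\mathcal R=\sum_{i<p}F^i\mathcal V$. The subspace $\mathcal R$ is $F$-invariant.

A solution satisfies $\psi(Fu+v)=\psi(u)$ for $v\in\mathcal V$. Iterating gives $\psi(F^pu+y)=\psi(u)$ for $y\in\mathcal R$. Hence $\psi(u+y)=\psi(F^pu+F^py)=\psi(u)$. So $\psi$ descends to $\mathbb R^p/\mathcal R$, where it is invariant under the induced map $\bar F$.

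The identity $a^\top Q=\lambda a^\top P$ holds exactly when $a^\top F=\lambda a^\top$ and $a$ annihilates $\mathcal V$. As in the test of Hautus (1969), $Z$ is therefore the set of nonzero eigenvalues of $\bar F$.

If they lie inside the unit circle, forward iteration gives $\psi\equiv\psi(0)$. If they lie outside, apply $\bar F^p$ and then iterate backward on its image, where $\bar F$ is invertible. These iterates also tend to zero. ∎

### A.4 Proof of Theorem 2

#### Supporting lemmas

Since $2m=d+p$, the matrices
$$\begin{pmatrix}X_1&-X_t\\U_1&0\end{pmatrix},\qquad\begin{pmatrix}X_1&-X_t\\0&U_t\end{pmatrix}\tag{5}$$
are square. Suppose that both are invertible. Then each action $u$ at time 1 is matched with a unique action $L_tu$ at time $t$, and $L_t\in GL_p(\mathbb R)$.

The matrix $L_t$ is rational in $\theta$. It depends only on the subspaces $V_1$ and $V_t$, where $V_t=\{(X_t\omega,U_t\omega):\omega\in\mathbb R^m\}$.

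**Lemma 2.** *For almost every $\theta$, the matrices $L_2,L_3,\dots$ are defined and distinct, and $|\det L_2|\ne1$. Moreover, every nonzero subspace of $\mathbb R^{p\times p}$ that is invariant under conjugation by $L_2$ and $L_3$ contains either $I$ or all traceless matrices.*

*Proof.* We pad cores of dimension $p$. The core $A=C=D=E=I$, $B=0$ has $L_t=tI$. This proves the first sentence.

Let $\operatorname{Ad}L$ denote conjugation by $L$, and let $\mathcal A$ be the linear span of $\operatorname{Ad}(GL_p)$. It is also the span of $\operatorname{Ad}(SL_p)$, because scalars act trivially and the matrices of positive determinant are Zariski dense.

The subspaces invariant under $\mathcal A$ are $0$, $\mathbb RI$, the traceless matrices, and the whole space. So it suffices that the words in $\operatorname{Ad}L_2$ and $\operatorname{Ad}L_3$ span $\mathcal A$. This is a rank condition, and we need one example.

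Every connected semisimple Lie group has a dense subgroup with two generators (Kuranishi, 1951). Take such generators of $SL_p(\mathbb R)$. Multiply them by scalars to obtain $M_2,M_3$ without the eigenvalue 1. Words in $\operatorname{Ad}M_2$ and $\operatorname{Ad}M_3$ span $\mathcal A$.

Set $C=D=E=I$, and solve for $A$ and $B$ in
$$A+B=(M_2-I)^{-1},\qquad A+BM_2=(M_3-I)^{-1}M_2.$$
Then $u_1=x_1$, $u_2=M_2x_2$ and $u_3=M_3x_3$. Hence $L_2=M_2$ and $L_3=M_3$. ∎

**Lemma 3.** *For almost every $\theta$, a subsequence of $(L_t)$ converges in $GL_p(\mathbb R)$.*

*Proof.* Put $\mathcal X=\mathbb R^d\times0$, $\mathcal U=0\times\mathbb R^p$, and
$$J=\begin{pmatrix}A&B\\CA&CB+D\end{pmatrix},\qquad E_0=A^{-1}E,\qquad V_0=\operatorname{im}E_0\times0\subset\mathcal X.$$
Then $V_t=J^tV_0$. The map $\theta\mapsto(J,E_0)$ is a diffeomorphism between open sets of full measure, so we may argue for almost every $(J,E_0)$.

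*Generic spectrum.* Almost every $J$ has distinct nonzero eigenvalues, with equal moduli only within conjugate pairs. The arguments of its nonreal eigenvalues are irrational multiples of $\pi$.

For such a $J$, almost every real $m$-plane is complementary, over $\mathbb C$, to the span of any $m$ eigenvectors. The orthogonal group acts transitively on $m$-planes, and its action by conjugation preserves the measure on matrices. Hence each fixed $V_0$ has this property for almost every $J$. The plane $V_1=JV_0$ then has it too. We may also assume that $U_1$ has rank $p$, since $m\ge p$.

*A limit plane.* Order the eigenvalues $\lambda_i$ by decreasing modulus, and let $z_i$ be the eigenvectors. All Plücker coordinates of $V_0$ in this basis are nonzero. If $|\lambda_m|>|\lambda_{m+1}|$, then $V_t$ converges to the real subspace corresponding to $z_1,\dots,z_m$.

Otherwise $\lambda_{m+1}=\bar\lambda_m$, and two Plücker coordinates dominate. With $\alpha=\arg\lambda_m$ and a constant $c\ne0$, a Plücker vector of $V_t$ is
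$$z_1\wedge\dots\wedge z_{m-1}\wedge\operatorname{Re}(ce^{it\alpha}z_m)+o(1).$$
The last factor accumulates on every line in the real plane of $z_m,\bar z_m$. Complementarity to $V_0$ fails on the kernel of a linear form on this plane. The form is nonzero, because its complexification does not vanish at $z_m$. The same applies to $V_1$, so at most two lines are excluded.

In both cases, $(V_t)$ has a limit point $V_\infty$ that is complementary to $V_0$ and to $V_1$.

*General position.* Both $V_1+\mathcal X$ and $V_\infty+\mathcal X$ are the whole space. So the subspaces
$$W_1=(V_1\cap\mathcal X)\oplus V_\infty,\qquad W_2=V_1\oplus(V_\infty\cap\mathcal X)$$
have dimension $2m-p=d$.

Suppose that both meet $\mathcal U$ only in zero, and form the matrices (5) with a basis of $V_\infty$ in place of $(X_t,U_t)$. A kernel vector gives $z\in V_1$ and $z'\in V_\infty$ with $z-z'\in\mathcal U$ and one of $z,z'$ in $\mathcal X$. This forces $z=z'=0$. Both matrices are thus invertible. Choosing bases of $V_t$ that converge along the subsequence, we see that $L_t$ converges along it in $GL_p$.

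To remove the supposition, let $T_Y(x,u)=(x+Yu,u)$ for $Y\in\mathbb R^{d\times p}$. This shear fixes $\mathcal X$ pointwise. Replacing $J$ by $T_YJT_Y^{-1}$ replaces $V_t$, $V_\infty$ and $W_i$ by their images under $T_Y$. For almost every $Y$, both $T_YW_i$ are complementary to $\mathcal U$.

By Fubini's theorem, there is a single $Y$ such that the conclusion holds at $(T_YJT_Y^{-1},E_0)$ for almost every $(J,E_0)$. Conjugation by $T_Y$ preserves null sets, so the lemma follows. ∎

#### Part a: A finite rollout suffices

Let $\Gamma$ be the group generated by all the $L_t$. By Cartan's closed subgroup theorem, its closure $\bar\Gamma$ in $GL_p(\mathbb R)$ is a Lie group. It is not discrete, because a sequence of distinct $L_t$ converges. Its Lie algebra is therefore nonzero, and it is invariant under conjugation by $L_2$ and $L_3$.

By Lemma 2, $\bar\Gamma$ contains all positive scalars or contains $SL_p(\mathbb R)$. In the second case, one of $L_2^{\pm2}$ has determinant in $(0,1)$. In both cases, $\bar\Gamma$ thus contains $cI$ for some $0<c<1$. Consequently some word in finitely many matrices $L_2^{\pm1},\dots,L_K^{\pm1}$ has operator norm less than one. Fix this $K$.

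Now add $\eta$-Lipschitz functions to $f,g,h,r$, where $\eta=0$ is allowed. The nonlinear analogues of the maps (5) are $O(\eta)$-Lipschitz perturbations of invertible matrices. For small $\eta$ they are bijections, and their inverses are $O(\eta)$-Lipschitz perturbations of the inverse matrices.

Matching thus defines bijections $T_t$ of $\mathbb R^p$ such that $T_t^{\pm1}-L_t^{\pm1}$ is $O(\eta)$-Lipschitz. For small $\eta$, the same word in the $T_t$ is a contraction $T$.

By (4), $\psi\circ T-\psi$ is constant. It vanishes at the fixed point $u_*$ of $T$. Hence $\psi(u)=\lim_j\psi(T^ju)=\psi(u_*)$ for every $u$. ∎

#### Part b: The length is unbounded

**The system.** Let $O$ be the rotation of the plane by one radian. Put $v_t=O^t(1,0)^\top$, and let $n_t$ be a unit normal to $v_t$. For $p=2$ and a large number $\lambda$, take
$$A=\frac{O}{2\lambda},\qquad B=0,\qquad C=\lambda v_1v_1^\top-v_0v_0^\top,\qquad D=\frac O2,\qquad E=I.$$
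Then $u_t=G_tx_t$, where $G_1=C$ and $G_{t+1}=C+DG_tA^{-1}$. By induction,
$$G_t=\lambda^tv_tv_t^\top-v_0v_0^\top,\qquad G_t^{-1}=-\frac{n_tn_t^\top-\lambda^{-t}n_0n_0^\top}{\sin^2t}.$$

For $p>2$, append scalar systems with $A=D=1/2$, $B=0$ and $C=E=1$. Their gain at time $t$ is $t$. We regard $v_t$ and $n_t$ as vectors in $\mathbb R^p$. The resulting system is stable, since $J$ has spectral radius $1/2$, and $DC$ is invertible.

For distinct $s,t\in\{1,\dots,K\}$, let $L_{st}=G_tG_s^{-1}$. As $\lambda\to\infty$,
$$\lambda^{-t}L_{st}\longrightarrow-\frac{v_t^\top n_s}{\sin^2s}\,v_tn_s^\top\ne0.$$

**Ping-pong.** Choose closed circular double cones $\mathcal C_0,\dots,\mathcal C_K$ around the lines $\mathbb Rv_j$. Make them thin enough that $n_s^\top u\ne0$ for all nonzero $u\in\mathcal C_j$ with $j\ne s$. By compactness, for large $\lambda$,
$$L_{st}u\in\operatorname{int}\mathcal C_t\quad\text{and}\quad|L_{st}u|>2\qquad\text{for all unit }u\in\mathcal C_j,\ j\ne s.\tag{6}$$
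Fix such a $\lambda$. Condition (6), stability, and the invertibility of $DC$ persist on a neighborhood of $\theta$, with $G_t=U_tX_t^{-1}$. Take any system in this neighborhood.

Let $\Gamma_K$ be the group generated by the $L_{st}$. Write $\gamma\in\Gamma_K$ as a shortest word $L_{s_kt_k}\cdots L_{s_1t_1}$. Since $L_{tt'}L_{st}=G_{t'}G_s^{-1}$, we have $s_{i+1}\ne t_i$. Repeated use of (6) gives $|\gamma u|\ge2^k|u|$ on $\mathcal C_0$.

**An invariant function.** Take a nonzero smooth function $b\ge0$ supported in $\mathcal C_0\cap\{1\le|u|\le2\}$, and set
$$\psi(u)=\sum_{\gamma\in\Gamma_K}b(\gamma^{-1}u).$$
A term of word length $k$ vanishes on $\{|u|<2^k\}$, so the sum is locally finite. Thus $\psi$ is smooth and $\Gamma_K$-invariant. It vanishes at zero and is positive on a nonempty open set.

With $\phi(x)=\psi(G_1x)$, we have $\phi(x_t)=\psi(G_tx_t)=\psi(u_t)$ for all $t\le K$. Lemma 1(ii) applies. ∎

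### A.5 Proof of Theorem 3

Put $k=2m-d-p$ and $\delta=n^{-1/(2\beta+d+p-m)}$, and assume $\eta\le1$. Implied constants do not depend on $n$ or on the system in $\mathcal F_\eta$.

Let $W=\ker[X_1,-X_2]$ be the space of matches of $\theta$. Define $P(\omega,\omega')=U_1\omega$ and $Q(\omega,\omega')=U_2\omega'$ on $W$. Since $\theta$ is linked, $[X_1,-X_2]$, $P$ and $Q$ are surjective. Hence $\dim\ker P=\dim\ker Q=k$. Prepending one pair at a time shows that the linear map $\Phi_\ell$ is surjective for all $\ell\ge p$.

#### Supporting lemma

**Lemma 4.** *For small $\eta$, every system in $\mathcal F_\eta$ has a random chain of length $2p$ from $u$ to $u'$ whose nodes lie in a fixed ball $\Omega$. Each node falls in any given ball of radius $\delta$ with probability $O(\delta^k)$.*

*Proof.* Write $\Phi_{2p}=\bar\Phi+\Delta$, where $\bar\Phi$ is the map of $\theta$. Then $\Delta$ is uniformly bounded and $O(\eta)$-Lipschitz.

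We first show that each node, as a linear function on $\ker\bar\Phi$, has rank at least $k$. For $j\le p$, any $w\in\ker P$ is the $j$th match of a linear chain from 0 to 0. To see this, put zeros before it, and after it a chain of length $2p-j\ge p$ from $Qw$ to 0. For $j>p$, the symmetric argument applies to $w\in\ker Q$. Either node of a match determines the other, because $X_1$ and $X_2$ are injective. This proves the claim.

A generic $k$-dimensional subspace of $\ker\bar\Phi$ is therefore mapped injectively by every node. Let $\tau$ be uniform on its unit ball.

Let $\Lambda$ be a right inverse of $\bar\Phi$, and put $b=(u,0,\dots,0,u')$. By the contraction principle, the equation $y=b-\Delta(\tau+\Lambda y)$ has a solution $y(\tau)$ that is uniformly bounded and $O(\eta)$-Lipschitz. Then $\tau+\Lambda y(\tau)$ is a chain from $u$ to $u'$. For small $\eta$, each of its nodes $\nu$ satisfies $|\nu(\tau)-\nu(\tau')|\gtrsim|\tau-\tau'|$. The probability bound follows. ∎

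#### Upper bound

On a ball of radius $\delta$, a polynomial $q$ of degree less than $\beta$ satisfies $|\nabla q|\lesssim\delta^{-1}\sup|q|$. Hence, for a small constant $\kappa$, the ball contains a cube of the grid $\kappa\delta\mathbb Z^m$ on which $|q|\ge\frac12\sup|q|$.

Let $\mathcal G$ be the event that every grid cube within distance one of $\Omega$ contains at least $cn\delta^m$ of the sampled shocks $\omega^i$, for a small constant $c$. Since $2\beta>k$, the number $n\delta^m$ is a positive power of $n$. By Chernoff's bound and a union bound, $\Pr(\mathcal G^c)$ decays faster than any power of $n$.

Fix $\phi,\psi$, and put $\|(\phi,\psi)\|=\max(\|\phi\|_\beta,\|\psi\|_\beta)$. The functions
$$\rho_t(\omega)=\phi(x_t(\omega))+\psi(u_t(\omega)),\qquad t=1,2,$$
have Hölder norm $O(\|(\phi,\psi)\|)$. Apply the observation above to the Taylor polynomial of $\rho_t$ at $\nu\in\Omega$, and average over the samples in the resulting cube. On $\mathcal G$ this gives
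$$\rho_t(\nu)^2\lesssim\delta^{2\beta}\|(\phi,\psi)\|^2+\frac1{n\delta^m}\sum_i\rho_t(\omega^i)^2\,\mathbf 1\{|\omega^i-\nu|\le\delta\}.\tag{7}$$

Along any chain from $u$ to $u'$,
$$\psi(u')-\psi(u)=\sum_j\big(\rho_2(\omega_j')-\rho_1(\omega_j)\big).$$
Square this identity, apply (7) at each node, and average over the chain of Lemma 4. Each indicator has mean $O(\delta^k)$, and $\delta^{k-m}/n=\delta^{2\beta}$. Writing $\rho=(\rho_t(\omega^i))\in\mathbb R^{2n}$, we obtain on $\mathcal G$
$$|\psi(u')-\psi(u)|\lesssim\delta^\beta\big(\|(\phi,\psi)\|+|\rho|\big)\qquad\text{for all }\phi,\psi.$$

Regard $\psi(u')-\psi(u)$ as a linear functional on the graph $\{(\phi,\psi,\rho)\}$. By the Hahn–Banach theorem, it extends with the same bound to triples whose last entry is arbitrary. The restriction of this extension to $\mathbb R^{2n}$ is a weight vector $\gamma$ with $|\gamma|\lesssim\delta^\beta$ and $\operatorname{bias}(\gamma)\lesssim\delta^\beta$.

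Conditionally on the shocks $\omega^i$, the mean squared error of (2) is at most $d\,(\operatorname{bias}(\hat\gamma)^2+|\hat\gamma|^2)$. This is $O(\delta^{2\beta})$ on $\mathcal G$. It is always at most $4d$, by comparison with $\gamma=0$. The risk is therefore $O(\delta^{2\beta})$.

#### Lower bound

In the linear system $u_1=Cx_1$. Since $X_2$ is injective, also $u_2=Gx_2$ for some matrix $G$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}E)^\perp$. Let $\zeta:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\zeta(0)=1$. Define
$$\psi(v)=c\,\delta^\beta\zeta\big(|v-u'|^2/\delta^2\big),\qquad\chi(x)=\zeta\big(|\Pi x|^2/\delta^2\big),$$
$$\phi(x)=\chi(x)\,\psi(Cx)+(1-\chi(x))\,\psi(Gx).$$
By scaling, $\phi$ and $\psi$ have Hölder norm $O(c)$. For a small constant $c$, adding $\phi$ to the first coordinate of $f$ and subtracting $\psi$ from the first coordinate of $g$ thus gives a system in $\mathcal F_\eta$. For large $n$, this changes $\mathcal S(u,u')$ by $c\delta^\beta$ in norm.

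The two perturbations cancel at time 1, because $\chi(x_1)=1$. So $(x_1,u_1,x_2,u_2)$ is unchanged. The first coordinate of the conditional mean of $x_3$ changes by
$$\chi(x_2)\big(\psi(Cx_2)-\psi(u_2)\big).\tag{8}$$

The map $\Pi X_2$ is onto $(\operatorname{im}E)^\perp$, because $[X_1,-X_2]$ is surjective. On its kernel, $CX_2$ and $U_2$ have the same ranges as $P$ and $Q$, namely $\mathbb R^p$. Hence $(\Pi x_2,Cx_2)$ and $(\Pi x_2,u_2)$ are nondegenerate Gaussian vectors of dimension $d-m+p$.

It follows that (8) is nonzero with probability $O(\delta^{d-m+p})$, and it is always $O(\delta^\beta)$. The Kullback–Leibler divergence between the two laws of the sample is therefore $O(n\delta^{2\beta+d+p-m})=O(1)$. Le Cam's two-point bound gives a minimax risk of order at least $\delta^{2\beta}$. ∎
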